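# Average-Case Synthesis for Ratio Objectives on Terminating Runs Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that no algorithm can optimize exactly the expected ratio of two costs accumulated along a terminating run of a finite Markov decision process.

Von Essen and Jobstmann synthesize systems that minimize an expected long-run ratio, and they show that memoryless strategies suffice. Their objective discards every finite prefix, so it gives value 0 to every interaction that ends. We ask what happens if the prefix is kept.

In environments that terminate almost surely under every strategy, the value of a given finite-state system can still be compared exactly with any rational number, and the optimum can be approximated. However, it is undecidable whether some system has value below 1/2, whether a given system is optimal, and whether an optimal finite-state system exists. This holds for 0/1 costs and one fixed transition graph, with only the probabilities as input. It holds even if the system only decides when to stop, after which an uncontrolled random closing phase follows. When general binary choices are allowed, we give a single finite environment that has optimal strategies but no computable one.

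## 1 Introduction

A ratio is a common way to rate a reactive system: a server is good if it loses few of the requests it receives. Von Essen and Jobstmann [7] construct systems with the best expected ratio in a probabilistic environment. They assign to a run $\rho$ with cost functions $c_1,c_2$ the value

$$\mathcal R(\rho)=\lim_{m\to\infty}\liminf_{l\to\infty}\frac{\sum_{i=m}^{l}c_1(\rho_i)}{1+\sum_{i=m}^{l}c_2(\rho_i)} .$$

They reduce synthesis to a problem on Markov decision processes (MDPs), show that pure memoryless strategies are optimal, and compute such strategies by linear programming.

Their model allows the costs to vanish, so it can describe a client that eventually leaves. On such a run the outer limit erases everything that happened, and a server that lost every request is rated as highly as one that lost none. The obvious remedy is to delete that limit:

$$\mathcal T(\rho)=\liminf_{l\to\infty}\frac{\sum_{i=0}^{l}c_1(\rho_i)}{1+\sum_{i=0}^{l}c_2(\rho_i)} .$$

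We call $\mathcal T$ the *total ratio*. It equals $\mathcal R$ unless both sums are finite.

In this paper we ask whether optimal systems can still be synthesized for $\mathcal T$, and we show that they cannot. We consider environments that terminate almost surely under every strategy. For these, evaluating a given system is decidable (Theorem 1) and nearly optimal systems can be computed (Theorem 2). Exact synthesis is undecidable, even for an optimal stopping problem with a random closing phase on a fixed graph (Theorem 3). There is also a fixed environment, with general binary choices, in which no program of any kind plays optimally (Theorem 4).

The proof has to overcome two obstacles. First, the objective contains no test that could force a system to simulate a machine. We arrange instead that each correct simulation step earns a small gain. Second, these gains add up to a number that depends on the whole computation, whereas a reduction needs a rational threshold. We therefore run the computation of interest among infinitely many others, weighted so that their combined gain follows a simple periodic pattern. A finite environment can cancel that pattern exactly.

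**Related Work.** The objective $\mathcal R$ comes from Bloem et al. [3], who treat adversarial environments. Derman [6] optimizes a ratio of expectations, which leads to a fractional linear program. We optimize the expectation of a ratio.

The best-known problem of our kind is the game of Chow and Robbins [4], in which one stops tossing a fair coin so as to maximize the proportion of heads. Häggström and Wästlund [8] approximate its values to any precision. They point out that their method could fail to decide a position if stopping and continuing were exactly tied. Theorem 3 shows that for a Markov source with a random closing phase, no method decides such ties.

The closest hardness results we know are those of Piribauer and Baier [11]. They reduce the Positivity problem for linear recurrences to threshold problems for several objectives on accumulated weights, including one with two non-negative weight functions. Their reductions do not yield undecidability, and they do not treat the total ratio. Like them, we offer an initial choice against a strategy of known rational value. Undecidability is known when the specification itself imposes several constraints on accumulated weights [1, 12], since these constraints can act as zero tests. We have one expectation of one smooth function of two non-decreasing sums. Nachbar and Zame [10] obtain uncomputable best responses in repeated games, against an opponent that is a Turing machine. Our environment is finite and fully observable.

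The encoding of machines by piecewise linear maps is Conway's [5], and multiplying by shuttling between two zero tests goes back to Minsky [9]. What we add is the simulation of affine payments by ratios, the cancellation of the gains, and the reduction to stopping.

## 2 Preliminaries

**MDPs and strategies.** An *MDP with costs* has a finite set $S$ of states, an initial state $s_0$, and a finite non-empty set of actions in each state. Each action has a finite list of *outcomes* $(p;k_1,k_2;s')$. With rational probability $p>0$, the outcome adds $k_1,k_2\in\mathbb N$ to the two costs and leads to $s'$. The probabilities in each list sum to 1. An MDP with one action per state is a *Markov chain*.

A *strategy* maps each history of actions and outcomes to a distribution on actions. It is *pure* if it does not randomize. It is *computable* if an algorithm, given a history, approximates this distribution to any requested precision.

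**Environments, specifications and systems.** We use the model of [7]. An *environment* is a finite MDP with rational probabilities whose states carry labels from an alphabet $L$. Every action of an alphabet $A$ is enabled in every state, and distinct successors of a state under an action have distinct labels. A *finite-state system* is a deterministic Moore machine that outputs actions and reads the labels of the states entered. A *specification* is a deterministic automaton over $L\times A$ with two cost functions. We impose no additional qualitative specification.

The reachable part of the product of an environment and a specification is an MDP with costs. A finite-state system is a pure strategy for this MDP, and composing the two gives a finite Markov chain.

**Termination and value.** We merge all states from which no positive cost is reachable into one absorbing state $\bot$. The MDP, or the pair of environment and specification, is *terminating* if $\bot$ is reached almost surely from every state under every strategy. The totals $N$ and $D$ of the first and second cost are then almost surely finite, and $\mathcal T=N/(1+D)$.

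The *value* of a strategy $\pi$ is $\mathbb E^\pi[\mathcal T]$. We write $\mathrm{Val}$ for the infimum over all strategies, and call a strategy *optimal* if it attains $\mathrm{Val}$.

**Computability.** Let $\varphi(k)=-1$ if the $k$-th program on input $k$ halts with output 0, and let $\varphi(k)=1$ if it halts with another output. Otherwise $\varphi(k)$ is undefined. The sets $\varphi^{-1}(-1)$ and $\varphi^{-1}(1)$ are both $\Sigma^0_1$-complete. They are also *recursively inseparable*: no decidable set contains one and is disjoint from the other [13].

## 3 Synthesis with Total Ratio Objective in Terminating Environments

We first define the restricted instances used in the lower bounds and give an example. Then we state the four results and prove the two positive ones.

**Definition 1 (Session).** A *session* is an environment with two actions and labels $\{0,1,\mathsf{end}\}$. Exactly one state is labeled $\mathsf{end}$. This state is absorbing and is reached almost surely under every strategy. Sessions are evaluated by the one-state specification that gives the letters $0$, $1$, $\mathsf{end}$ the costs $(0,1)$, $(1,1)$, $(0,0)$.

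**Definition 2 (Stopping session).** A state of a session is a *decision state* if the two actions have different successor distributions in it. A *stopping session* has actions $\mathsf{go}$ and $\mathsf{stop}$, and no decision state can be reached after $\mathsf{stop}$ has been played in a decision state.

**Server-client example.** Read $0$ as a served request and $1$ as a lost one. Then $\mathcal T$ is the fraction of lost requests, apart from the 1 in the denominator. Suppose that a client first produces a geometrically distributed number of fair random letters. It then uses an extra cost-free letter to offer a last batch of two requests, exactly one of which will be lost.

Accepting changes $N/(1+D)$ into $(N+1)/(3+D)$. This is strictly better if $2N>1+D$ and strictly worse if $2N<1+D$. An optimal server must therefore compare the numbers of served and lost requests, which no finite-state system can do.

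Values also need not be rational. If $N=1$ and $D=k$ with probability $2^{-k}$ for $k\ge1$, then $\mathbb E[\mathcal T]=2\ln2-1$.

**Theorem 1 (System value).** *Given a terminating pair of environment and specification, a finite-state system, and a rational $r$, one can decide whether the value of the system is less than, equal to, or greater than $r$.*

*Proof.* In the induced Markov chain, let $g_s(x,y)=\mathbb E_s[x^Ny^D]$. Then $g_\bot=1$, and for $s\ne\bot$ we have $g_s=\sum p\,x^{k_1}y^{k_2}g_{s'}$, summed over the outcomes of $s$. For $|x|,|y|\le1$, the coefficient matrix on the states other than $\bot$ is dominated entrywise by its value at $(1,1)$, which has spectral radius below 1. Hence

$$\psi(y)=\partial_xg_{s_0}(1,y)=\mathbb E[Ny^D]$$

is a computable rational function over $\mathbb Q$ with no pole in the closed unit disc. Moreover, $\mathbb E[\mathcal T]=\int_0^1\psi(y)\,dy$.

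Expand $\psi$ in partial fractions. A term $1/(y-\zeta)$ integrates to the principal logarithm of $1-1/\zeta$. The polynomial part and the terms of higher order integrate to algebraic numbers. So we can compute algebraic numbers $\eta_j$ and $\xi_j\neq0$ with

$$\Lambda:=\mathbb E[\mathcal T]-r=\eta_0+\sum_{j=1}^n\eta_j\log\xi_j .$$

Baker's theorem [2, Theorem 3.1] states that either $\Lambda=0$ or $|\Lambda|>E^{-c}$. Here $E\ge2$ bounds the heights of the $\eta_j$. The number $c$ is effectively computable from $n$, the degrees of all the numbers, the heights of the $\xi_j$, and the chosen logarithms. Evaluating $\Lambda$ with error below $E^{-c}/3$ decides its sign. ∎

**Theorem 2 (Approximation).** *Every terminating pair of environment and specification has a pure optimal strategy. Given the pair and a rational $\varepsilon>0$, one can compute $\mathrm{Val}$ within $\varepsilon$, and a finite-state system of value at most $\mathrm{Val}+\varepsilon$.*

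*Proof.* Let $U_0=\{\bot\}$. Obtain $U_{i+1}$ from $U_i$ by adding the states in which every action has an outcome leading into $U_i$. These sets exhaust $S$, since otherwise some strategy avoids $\bot$ forever. So from every state and under every strategy, $\bot$ is reached within $|S|$ steps with probability at least $\delta=p_{\min}^{|S|}$, where $p_{\min}$ is the least probability of an outcome.

Let $\tau$ be the time at which $\bot$ is reached and let $W$ be the largest cost. Since $\mathcal T\le W\tau$, every strategy satisfies

$$0\le \mathbb E^\pi[\mathcal T]-\mathbb E^\pi[\mathcal T\,\mathbf 1_{\tau\le k|S|}]\le W|S|\sum_{i\ge k}(i+1)(1-\delta)^i. \tag{1}$$

The right side is computable and tends to 0. Backward induction on histories of length at most $k|S|$ minimizes the truncated expectation. It yields a pure strategy that a finite-state system can implement. This proves the second claim.

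By (1), $\mathbb E^\pi[\mathcal T]$ is a uniform limit of continuous functions on the compact space of pure strategies. It therefore has a minimum there. By the second claim, this minimum is $\mathrm{Val}$. ∎

In particular, a system that is optimal among finite-state systems, as required in [7], is optimal among all strategies. The next two theorems are proved in Section 4.

**Theorem 3 (Synthesis).** *There is a fixed labeled transition graph $G$ such that the following hold for stopping sessions with graph $G$, given by their rational transition probabilities.*

1. *Whether some finite-state system has value less than $1/2$ is $\Sigma^0_1$-complete.*
2. *Whether some strategy has value at most $1/2$ is $\Pi^0_1$-complete.*
3. *Whether the one-state system that always plays $\mathsf{stop}$ is optimal is $\Pi^0_1$-complete.*
4. *Whether an optimal finite-state system exists is $\Pi^0_1$-hard.*
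5. *No algorithm always outputs an optimal action for the first decision.*

**Theorem 4 (No optimal program).** *There is a session in which no optimal strategy, pure or randomized, is computable.*

## 4 Making the Best Strategy Compute

We first show that total ratios can simulate payments that are affine in the time and in a counter. We then use such payments to make every optimal strategy simulate a machine for $\varphi$.

### 4.1 Reduction of counter processes to sessions

**Definition 3 (Counter process).** A *counter process* has finitely many states, each with one or two actions. Every action has

- a *fee* $\ell(t,z)=\alpha t+\beta z+\gamma$ with rational coefficients, and
- a possibly empty list of *moves* $(p,\Delta,q')$, where $\Delta\in\mathbb Z$, $q'$ is a state, and the positive rational probabilities $p$ sum to at most $1/4$.

The process starts in a state $q_0$ in round $t=0$ with counter $z=0$. In round $t$ the controller chooses an action and pays $w_t\,\ell(t,z)$, where

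$$w_t=\frac1{(t+2)(t+3)} .$$

Each move is then taken with its probability $p$. It adds $\Delta$ to the counter and starts round $t+1$ in $q'$. With the remaining probability the process ends. We write $J(\pi)$ for the expected total payment under a strategy $\pi$.

Fees may be negative. All sums below converge absolutely, because fees in round $t$ are $O(t+1)$ and the probability of reaching round $t$ decays geometrically.

**Lemma 1 (Ratios simulate affine fees).** *From a counter process one can compute a terminating MDP and a rational $K>0$ such that the two have the same strategies and*

$$\mathbb E^\pi[\mathcal T]=\tfrac12+K\,J(\pi)\qquad\text{for every }\pi .$$

*The fees affect only the probabilities of the outcomes, and not their costs or targets.*

*Proof.* Add a state $\mathsf{idle}$ with one action, fee 0 and no moves. Let $H$ be an integer larger than $1+\max|\Delta|$. The MDP has the states of the process, the state $\bot$, and a new initial state with the single outcome $(1;H,2H-1;q_0)$.

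Consider an action with fee $\alpha t+\beta z+\gamma$, and put $u_1=\gamma-2\alpha$ and $u_2=3\alpha-\gamma$. Its *continuing* outcomes are

- $(p;\,H+\Delta,\,2H;\,q')$ and $(p;\,H-\Delta,\,2H;\,\mathsf{idle})$ for each move $(p,\Delta,q')$, and
- $(\tfrac12-2\sum p;\,H,\,2H;\,\mathsf{idle})$, omitted if its probability is 0.

Its four *closing* outcomes are, for $j=\pm1$,

$$\big(\tfrac18+\varepsilon(\beta+ju_1);\ H+j,\ 2H;\ \bot\big),\qquad \big(\tfrac18+\varepsilon(-\beta+ju_2);\ 2H+j,\ 4H;\ \bot\big).$$

Here $\varepsilon>0$ is one rational number, small enough to make all closing probabilities of all actions positive. The continuing outcomes have total probability $1/2$, and so do the closing ones. Hence the MDP is terminating.

Histories that end in an original state correspond to histories of the process and have the same probabilities. There are no choices elsewhere, so the strategies are the same.

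At the start of round $t$, the costs accumulated so far satisfy $1+D=2H(t+1)$. Put $z=N-H(t+1)$. In an original state, $z$ is the counter of the process. The two kinds of closing outcome give

$$\mathcal T-\tfrac12=\frac{z+j}{2H(t+2)}\qquad\text{and}\qquad \mathcal T-\tfrac12=\frac{z+j}{2H(t+3)} .$$

Weighting these by their probabilities and summing, we get

$$\frac{z}{8H}\Big(\frac1{t+2}+\frac1{t+3}\Big)+\frac{\varepsilon}{H}\Big(\frac{\beta z+u_1}{t+2}+\frac{-\beta z+u_2}{t+3}\Big). \tag{2}$$

Since $u_1+u_2=\alpha$ and $3u_1+2u_2=\gamma$, the second term equals $(\varepsilon/H)\,w_t\,\ell(t,z)$.

Let $y_t$ be the expectation of $z$ at the start of round $t$, where runs that have already closed contribute 0. The changes of $z$ in the continuing outcomes cancel in pairs, so $y_{t+1}=y_t/2$ under every strategy. As $y_0=0$, the first term of (2) contributes nothing in expectation. Summing over $t$ proves the lemma with $K=\varepsilon/H$. ∎

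**Lemma 2 (Three letters suffice).** *In Lemma 1 the MDP can be replaced by a session whose labeled transition graph does not depend on the fees. Suppose that every state of the process with two actions has an action $\mathsf{stop}$ without moves. Then the session is a stopping session.*

*Proof.* Choose $H$ so large that the $i$-th outcome of every action outside $\bot$ satisfies $1\le k_1\le k_2-i$. This choice does not depend on the fees. Encode that outcome by the word

$$x_i=0^{\,i-1}\,1^{k_1}\,0^{\,k_2-k_1-i+1},$$

followed by $\mathsf{end}$ if its target is $\bot$. The word has costs $(k_1,k_2)$ and ends in $0$ or $\mathsf{end}$. Its first 1 is in position $i$, so no word of an action is a prefix of another.

Label $\bot$ with $\mathsf{end}$ and the other states of the MDP with $0$. When action $a$ is chosen in state $s$, the session spells out one of the words of $a$ as follows. Let $p(x)$ be the total probability of the outcomes whose word begins with $x$. After a proper prefix $x$, the next letter is $l$ with probability $p(xl)/p(x)$. If $xl=x_i$, the session enters the target of outcome $i$. Otherwise it enters a new state $(s,a,xl)$ labeled $l$.

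In the new states, and in states that had one action, both actions act alike. Distinct successors have distinct labels, and every outcome is produced with its original probability and costs. So strategies translate in both directions with the same distribution of outcomes, and finite-state strategies remain finite-state.

Finally, an action without moves leads only to $\mathsf{idle}$ or $\bot$, and no decision state is met afterwards. ∎

### 4.2 From machines to iterated maps

The next lemma is Conway's encoding [5]. We add an extra prime to make the map expanding, and we count preimages.

**Lemma 3.** *There are an integer $M$, functions $b:\mathbb N_{>0}\to\mathbb Q_{>1}$ and $o:\mathbb N_{>0}\to\{-1,0,1\}$ of period $M$, and a computable sequence of positive integers $n_k$ with the following properties.*

1. *$f(n)=b(n)\,n$ is an integer for every $n$.*
2. *$h(n)=|f^{-1}(n)|$ has period $M$, and $h(n)<M$.*
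3. *Let $\mathrm{res}(n)$ be the first non-zero term of $o(f(n)),o(f^2(n)),\dots$, or 0 if there is none. Then $\mathrm{res}(n_k)=\varphi(k)$ if $\varphi(k)$ is defined, and $\mathrm{res}(n_k)=0$ otherwise.*

*Proof.* Take a deterministic register machine for $\varphi$ [9]. It starts in a non-halting location with $k$ in register 1, and it has one halting location for each of the results $\pm1$. Assign distinct primes $p_q$ to the locations and $r_i$ to the registers. Let $M_0$ be their product, and let $P>M_0$ be another prime.

Say that $n$ is *at* $q$ if $p_q$ is the only location prime dividing $n$. For $n$ at $q$, define $b(n)$ by the instruction of $q$.

- For "increment register $i$ and go to $q'$", let $b(n)=Pp_{q'}r_i/p_q$.
- For "if register $i$ is positive, decrement it and go to $q'$, else go to $q''$", let $b(n)=Pp_{q'}/(p_qr_i)$ if $r_i\mid n$, and $b(n)=Pp_{q''}/p_q$ otherwise.

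In all other cases let $b(n)=P$. Let $o(n)=\pm1$ if $n$ is at the halting location for $\pm1$, and $o(n)=0$ otherwise.

Both functions have period $M_0$, we have $b>1$, and (1) holds. Put $n_k=p_{\mathrm{start}}r_1^k$. If the machine is in location $q$ with register contents $x_i$ after $j$ steps, then $f^j(n_k)=P^jp_q\prod_i r_i^{x_i}$. This gives (3).

Consider a residue class modulo $M_0$ on which $b=u/u'$ in lowest terms. It contains at most one preimage of $n$. It contains one exactly when $u\mid n$ and $u'n/u$ lies in the class, and this depends only on $n$ modulo $uM_0$. Let $M$ be $M_0$ times the product of these numerators $u$. Then $h$ has period $M$, and $h\le M_0<M$. ∎

### 4.3 Optimal strategies are punctual

The counter will travel between the two lines $z=-Bt$ and $z=Bt$. Its speed is chosen so that a departure from one line in round $n$ is followed by arrival at the other in round $f(n)$.

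Choose a positive integer $B$ such that

$$v(n)=B\,\frac{b(n)+1}{b(n)-1}$$

is an integer for all $n$. Then $v(n)-B\ge1$ and $(v(n)+B)/(v(n)-B)=b(n)$. Put

$$V=\max_n v(n),\qquad C=7V+2M,\qquad \lambda=\frac1{16C}.$$

Let $\kappa(t)=1/M$ if $o(t)=0$, and $\kappa(t)=0$ otherwise. Let $e(t)=1-\kappa(t)h(t)$, so that $0<e(t)\le1$.

Every non-initial state below also stores $t$ modulo $M$, which we suppress in the notation. Thus $v(t),o(t),h(t),\kappa(t),e(t)$ are constants determined by the state. Moves of probability 0 are omitted.

**Flight states.** There is a state $F(m,\sigma,v)$ for each *mark* $m\in\{-1,0,1\}$, each direction $\sigma=\pm1$, and each value $v$ of the speed. Its *clock* is the affine function

$$d=\frac{Bt-\sigma z}{v-B}.$$

**Source states.** There are three further states $X,Y,Z$. The state $Y$ depends on a parameter $n\ge1$ and has the clock $d=n-t$.

Write $\mathrm{launch}(m)$ for the move $\big(\lambda e(t),\,v(t),\,F(m,1,v(t))\big)$. The actions are as follows.

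| State | Action | Fee | Moves |
|---|---|---|---|
| $F(m,\sigma,v)$ | wait | $0$ | $(\lambda,\ \sigma v,\ F(m,\sigma,v))$ |
| $F(m,\sigma,v)$ | switch | $4d-2+m\,o(t)$ | $(\lambda\kappa(t),\ -\sigma v(t),\ F(m,-\sigma,v(t)))$ |
| $X$ | $m\in\{-1,1\}$ | $2h(t)$ | $(\lambda,-B,X)$, $\mathrm{launch}(m)$ |
| $Y$ | wait | $2h(t)$ | $(\lambda,-B,Y)$, $\mathrm{launch}(0)$ |
| $Y$ | switch | $2h(t)+4d-2$ | $(\lambda,-B,Z)$, $\mathrm{launch}(1)$ |
| $Z$ | (only one) | $2h(t)$ | $(\lambda,-B,Z)$, $\mathrm{launch}(0)$ |

**Definition 4 (The processes).** The process $\mathcal P^*$ consists of the flight states, $X$, and an initial state with one action, which has fee 0 and the move $(\lambda,-B,X)$. The process $\mathcal P_n$ consists of the flight states, $Y$, $Z$, and an initial state with one action, which has fee 0 and the move $(\lambda,-B,Y)$.

Flight states and $Y$ are called *timed*. A strategy is *punctual* if, almost surely, it waits in a timed state when $d>0$ and switches otherwise.

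Under a punctual strategy, call a move in round $s$ a *departure* if it is a launch or the move of a switch in a flight state. We claim that a departure in direction $\sigma$ starts from the counter value $-\sigma Bs$. This holds for launches, because a source state in round $s$ has counter $-Bs$. If it holds for one departure, then in a round $t>s$ of the ensuing flight we have

$$\sigma z=-Bs+v(s)(t-s),\qquad\text{and hence}\qquad d=f(s)-t. \tag{3}$$

So the switch happens in round $t=f(s)$ with $z=\sigma Bt$. The next departure has direction $-\sigma$, and the claim follows by induction.

In particular, in every timed state reached by punctual play,

$$d\in\{0,1,2,\dots\}\qquad\text{and}\qquad |z|\le Bt. \tag{4}$$

**Lemma 4 (The gains cancel).** *There are numbers $0<\theta_s\le\lambda^s$, for $s\ge1$, such that every punctual strategy $\pi$ satisfies*

$$J(\pi)=\sum_{s\ge1}\bar m_s\,\theta_s\,\mathrm{res}(s)\ \text{ in }\mathcal P^*,\qquad\quad J(\pi)=\theta_n\,\mathrm{res}(n)-2\lambda^nw_n\ \text{ in }\mathcal P_n .$$

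*Here $\bar m_s$ is the expected action in round $s$, given that the process is in $X$.*

*Proof.* In round $t\ge1$ the process is in a source state with probability $\lambda^t$. We show by induction that a departure occurs in round $t$ with probability $\lambda^{t+1}$.

By (3), a flight switches in round $t$ exactly if it departed in a round $s$ with $f(s)=t$ and survived $t-s-1$ waits. All such $s$ are smaller than $t$. So a flight switches in round $t$ with probability

$$\sum_{s\in f^{-1}(t)}\lambda^{s+1}\lambda^{t-s-1}=h(t)\,\lambda^t. \tag{5}$$

The probability of a departure in round $t$ is therefore

$$h(t)\lambda^t\cdot\lambda\kappa(t)+\lambda^t\cdot\lambda e(t)=\lambda^{t+1}.$$

By (5), the term $-2$ in the fee of a switching flight cancels the source fee $2h(t)$ in expectation, in every round. The terms $4d$ vanish at punctual switches. Two kinds of payment remain.

First, in $\mathcal P_n$ the state $Y$ switches in round $n$. This contributes $-2\lambda^nw_n$.

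Second, there are the terms $m\,o(t)$. After a launch with mark $m$ in round $s$, switches occur in rounds $f(s),f^2(s),\dots$ for as long as the process survives. The first switch with $o\neq0$ ends the process. If $\mathrm{res}(s)=0$, nothing is contributed, and we set $\theta_s=\lambda^s$. Otherwise let $i\geq1$ be least with $o(f^i(s))\ne0$, and put $t=f^i(s)$. With probability $e(s)M^{1-i}\lambda^t$, the launch occurs and this switch is reached. The contribution is $m\,\theta_s\,\mathrm{res}(s)$, where

$$\theta_s=e(s)\,M^{1-i}\lambda^t\,w_t .$$

In $\mathcal P^*$ we average over $m$ and sum over $s$. In $\mathcal P_n$ the mark is 1 for $s=n$ and 0 otherwise. ∎

We next turn $\mathcal P_n$ into a stopping problem. Before each choice, a visible coin toss determines which of the two actions allows the process to continue.

**Definition 5 (Stopping version).** For $c\in\{0,1\}$, the process $\mathcal Q_{n,c}$ arises from $\mathcal P_n$ as follows.

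1. Replace every non-initial state by two copies with the same fees. Replace every move $(p,\Delta,q)$ by one move to each copy of $q$, each with probability $p$ and increment $\Delta$.
2. Delete the moves of *switch* in the first copy of each timed state, and the moves of *wait* in the second copy. In each copy, the action whose moves were deleted is $\mathsf{stop}$ and the other is $\mathsf{go}$. Delete the moves of the second copy of $Z$.
3. Name the initial action $\mathsf{go}$ and give it the constant fee $4\lambda^nw_n/w_0$. Add an initial action $\mathsf{stop}$ with fee $c$ and no moves.

Punctuality in $\mathcal Q_{n,c}$ refers to the original names *wait* and *switch*. In all three processes, the move probabilities of each action sum to at most $\mu:=4\lambda=1/(4C)\le1/4$.

**Lemma 5 (Punctuality is forced).** *Let $\pi$ be a strategy in $\mathcal P^*$ or $\mathcal Q_{n,c}$. Let $\pi'$ be the punctual strategy that agrees with $\pi$ outside the timed states. Then $J(\pi)\ge J(\pi')$, with equality only if $\pi$ is punctual.*

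*Proof.* Consider a timed state reached in round $t$ by punctual play. The fee of *switch* minus the fee of *wait* is at least 1 if $d\ge1$, and at most $-1$ if $d=0$. By (4), the unpunctual action therefore costs at least $w_t$ more in this round.

Now look $j\ge1$ rounds ahead, under arbitrary play. The counter changes by at most $V$ per round, so $|z|\le Bt+Vj$ by (4). Hence every flight clock is at least $-Vj$. The state $Y$ is reachable only if the process was in $Y$ in round $t$, and then its clock is at least $-j$. So every fee in round $t+j$ is at least $-4Vj-3\ge-Cj$. Under punctual play, every fee is at most $2M\le Cj$.

The process survives $j$ more rounds with probability at most $\mu^j$, and $w_{t+j}\le w_t$. Thus the unpunctual action, followed by any play, costs more than punctual play by at least

$$w_t\Big(1-2C\sum_{j\ge1}j\mu^j\Big)=w_t\Big(1-\frac{2C\mu}{(1-\mu)^2}\Big)\ge\frac{w_t}{9}.$$

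Let $\nu$ be the first round in which $\pi$ takes an unpunctual action. Couple $\pi$ and $\pi'$ so that they agree until that action is chosen. After a timed state, all further choices are in timed states, so from then on $\pi'$ simply plays punctually. Conditioning on the history up to $\nu$ gives

$$J(\pi)-J(\pi')\ge\tfrac19\,\mathbb E^\pi[w_\nu\mathbf 1_{\nu<\infty}].$$

The right side is positive unless $\pi$ is punctual. ∎

### 4.4 From punctuality to undecidability

**Lemma 6 (Value of the stopping version).** *In $\mathcal Q_{n,c}$, starting with $\mathsf{stop}$ costs $cw_0$. The least cost of a strategy that starts with $\mathsf{go}$ is $2\theta_n\,\mathrm{res}(n)$. No pure finite-state strategy that starts with $\mathsf{go}$ attains this cost.*

*Proof.* The first claim is immediate. By Lemma 5, among the strategies that start with $\mathsf{go}$, exactly the punctual ones have least cost.

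Compare such a strategy with punctual play in $\mathcal P_n$. In every round $t\ge1$ and for every counter value, each copy of a state is occupied with the same probability as the original state. This follows by induction on $t$: exactly one of the two copies retains the moves of the punctual action, and each of these moves leads to both copies of its target.

Both copies pay the same fee, so the payments after round 0 are twice those in $\mathcal P_n$. By Lemma 4, the total is

$$4\lambda^nw_n+2\big(\theta_n\,\mathrm{res}(n)-2\lambda^nw_n\big)=2\theta_n\,\mathrm{res}(n).$$

For each $s\ge1$, there is a history of positive probability in which a launch occurs in round $s$ and the flight then visits only first copies. By (3), a punctual strategy plays $\mathsf{go}$ exactly $f(s)-s-1$ times in this flight and then plays $\mathsf{stop}$.

Suppose the strategy is pure and finite-state. Along this flight, the pair of its memory state and the process state evolves deterministically. If a pair repeats before $\mathsf{stop}$ is played, then $\mathsf{stop}$ is never played. So $f(s)-s-1$ is bounded by the number of pairs. This contradicts $f(s)-s\ge(\min b-1)\,s\to\infty$. ∎

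**Proof of Theorem 3.** Apply Lemmas 1 and 2 to $\mathcal Q_{n_k,c}$. The result is a stopping session, computable from $k$ and $c$. These parameters occur only in fees, so the graph $G$ is fixed. The first decision is the initial choice of the process. By Lemma 6,

$$\mathrm{Val}=\tfrac12+K\min\{cw_0,\ 2\theta_{n_k}\mathrm{res}(n_k)\}\qquad\text{with }K>0 .$$

For $c=1$, we have $\mathrm{Val}>1/2$ exactly if $\varphi(k)=1$. Since the optimum is attained, problem (2) is $\Pi^0_1$-hard.

Now let $c=0$, so that the system that always plays $\mathsf{stop}$ has value $1/2$.

- If $\varphi(k)=-1$, then $\mathrm{Val}<1/2$. By Theorem 2, some finite-state system has value below $1/2$. Every optimal strategy starts with $\mathsf{go}$, so by Lemma 6 no finite-state system is optimal.
- Otherwise $\mathrm{Val}=1/2$, and the system that always plays $\mathsf{stop}$ is optimal.

This proves the hardness claims in (1), (3) and (4). If $\varphi(k)=1$, then $\mathsf{stop}$ is the only optimal first decision. An algorithm as in (5) would therefore separate $\varphi^{-1}(-1)$ from $\varphi^{-1}(1)$, which is impossible.

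For the upper bounds, Theorem 2 shows that $\mathrm{Val}$ and the value of a given system can be computed to any precision. Strict inequalities between such numbers are semi-decidable. Problem (1) asks whether $\mathrm{Val}<1/2$. The complement of (2) asks whether $\mathrm{Val}>1/2$. The complement of (3) asks whether $\mathrm{Val}$ is below the value of the given system. ∎

**Proof of Theorem 4.** Take the session obtained from $\mathcal P^*$. By Lemmas 4 and 5, every strategy satisfies

$$J(\pi)\ \ge\ \sum_{s\ge1}\bar m_s\,\theta_s\,\mathrm{res}(s)\ \ge\ -\sum_{s\ge1}\theta_s\,|\mathrm{res}(s)| .$$

A punctual strategy that chooses the mark $-\mathrm{res}(s)$ whenever $\mathrm{res}(s)\ne0$ attains this bound. So every optimal strategy has $\bar m_{n_k}=-\varphi(k)$ whenever $\varphi(k)$ is defined.

Suppose that an optimal strategy of the session is computable. The number $\bar m_s$ is $\lambda^{-s}$ times a signed sum of the probabilities of finitely many histories, and these histories can be listed given $s$. So we can compute a rational within $1/2$ of $\bar m_{n_k}$. The set of $k$ for which this rational is positive is decidable. It contains $\varphi^{-1}(-1)$ and is disjoint from $\varphi^{-1}(1)$, a contradiction. ∎

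**Remark (The 1 in the denominator).** Replace the initial cost $2H-1$ in Lemma 1 by $2H$. The same calculation then applies to $N/D$. So the undecidability results and Theorem 4 also hold for the plain proportion of 1s in a session. Exchanging the letters 0 and 1 turns minimizing this proportion into maximizing it, which is the payoff used by Chow and Robbins.

## 5 Conclusions and Future Work

The outer limit in the ratio objective of [7] is essential for synthesis. With it, pure memoryless strategies are optimal. Without it, already in terminating environments, exact synthesis is undecidable and all optimal strategies can be uncomputable. In those environments one can still evaluate a given system exactly and synthesize a nearly optimal one.

Our stopping sessions use the closing phase to produce fees that may increase or decrease with the counter. The proof therefore does not cover the case in which $\mathsf{stop}$ ends the run immediately, and in particular it does not settle the original Chow–Robbins game. We also leave open whether Theorem 4 holds for a stopping session, and whether the existence of an optimal finite-state system is $\Sigma^0_2$-complete.

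## References

[1] C. Baier, J. Klein, S. Klüppelholz, S. Wunderlich. Weight monitoring with linear temporal logic: complexity and decidability. *CSL-LICS*, 2014.

[2] A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

[3] R. Bloem, K. Greimel, T. A. Henzinger, B. Jobstmann. Synthesizing robust systems. *FMCAD*, 2009.

[4] Y. S. Chow, H. Robbins. On optimal stopping rules for $S_n/n$. *Illinois J. Math.* 9:444–454, 1965.

[5] J. H. Conway. Unpredictable iterations. *Proc. Number Theory Conference*, Boulder, 1972.

[6] C. Derman. On sequential decisions and Markov chains. *Management Science* 9, 1962.

[7] C. von Essen, B. Jobstmann. Synthesizing systems with optimal average-case behavior for ratio objectives. *iWIGP*, 2011. arXiv:1102.4118.

[8] O. Häggström, J. Wästlund. Rigorous computer analysis of the Chow–Robbins game. arXiv:1201.0626, 2012.

[9] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

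[10] J. H. Nachbar, W. R. Zame. Non-computable strategies and discounted repeated games. *Economic Theory* 8, 1996.

[11] J. Piribauer, C. Baier. Positivity-hardness results on Markov decision processes. *TheoretiCS*, 2024. arXiv:2302.13675.

[12] M. Randour, J.-F. Raskin, O. Sankur. Percentile queries in multi-dimensional Markov decision processes. arXiv:1410.4801, 2014.

[13] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
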